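# The growth constant of total variation denoising and the optimal friction of the Heavy-Ball method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The friction of the Heavy Ball method is usually tuned from the quadratic growth constant $\mu$ of the objective, which is rarely known. We determine its order for the dual of anisotropic total variation denoising, when a piecewise regular $N\times N$ image is corrupted by Gaussian noise of any fixed level. With high probability $\mu\asymp(\log N)^{-2}$, whereas $\mu\leqslant \pi^2N^{-2}$ for a constant image without noise. More precisely, the constant that matters at precision $\varepsilon$ per pixel has order $\ell^{-2}$, where $\ell=\min(\log N,\log\frac1\varepsilon)$. We deduce two-sided complexity bounds. The best friction has order $1/\ell$ and requires $\Theta(\ell\log\frac1\varepsilon)$ iterations, while Forward-Backward and FISTA require at least a constant times $\ell^2\log\frac1\varepsilon$. On large images the best error after $n$ iterations is $\exp(-\Theta(\sqrt n))$, and no momentum or restart rule improves on it. In dimension three with weak noise, the decay is at best polynomial.

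**Key-words.** Heavy Ball method, Łojasiewicz property, rate of convergence, total variation, random field Ising model.

## 1 Introduction

Consider an image $y$ with $N\times N$ pixels, the denoising problem [17]

$$\min_x\ \frac12\|x-y\|^2+\lambda\|\nabla x\|_1, \tag{1}$$

and its dual

$$\min_p\ G(p):=\frac12\|y+\operatorname{div}p\|^2+\iota_{\{\|p\|_\infty\leqslant\lambda\}}(p). \tag{2}$$

The $\ell_1$ and $\ell_\infty$ norms are taken edge by edge, so the total variation is the anisotropic one.

Aujol, Dossal and Rondepierre [5] prove that a Heavy Ball scheme with friction of order $\sqrt\mu$ has a fast exponential decay on convex functions with a unique minimizer and quadratic growth constant $\mu$. The uniqueness assumption is removed in [4]. In [5, Section 5] the scheme is tested on (2), with $y$ equal to an image plus white Gaussian noise. The authors point out that $\mu$ is unknown, that the constant relevant to a trajectory may be much larger than the global one, and that the best friction depends on the target precision. They leave the choice of the friction open.

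Their test problem comes with a probability distribution, so these observations lead to a precise question. *How large is the growth constant of (2) for a noisy image, and which friction is best for a given precision?* Set

$$\ell=\ell(\varepsilon):=\min\left(\log N,\ \log\tfrac1\varepsilon\right),\qquad \ell(0):=\log N.$$

For piecewise regular images, every $\lambda>0$ and every positive noise level, we prove the following.

1. At squared distance more than $\varepsilon N^2$ from the minimizers, the best growth constant of $G$ has order $\ell^{-2}$. In particular the global constant has order $(\log N)^{-2}$, see Theorem 1.

2. With friction $a\in[\ell^{-2},1]$, the Heavy Ball scheme needs $\Theta\big((a^{-1}+a\ell^2)\log\frac1\varepsilon\big)$ iterations to reach an error $\varepsilon$ per pixel. The choice $a=1/\ell$ is optimal up to a constant factor among all frictions, see Theorem 2.

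3. For $n\leqslant c\log^2N$, the smallest error that any sequence of momentum coefficients in $[0,1]$ can reach in $n$ iterations is $\exp(-\Theta(\sqrt n))$, see Theorem 3. This fails in dimension three, see Proposition 2.

The growth of $G$ is governed by the connected regions on which the solution of (1) is almost constant. In the plane, noise makes large regions of this kind exponentially rare. We derive this from the decay of correlations in the random field Ising model, due to Ding and Xia [9] and to Aizenman, Harel and Peled [1]. Conversely, thin flat regions of length $m$ occur with density at least $e^{-Cm}$, and they slow the iterations down. Thin clusters play the same role in the Lifshitz tails of percolation Laplacians [13].

Section 2 introduces the geometric quantities and the results that we quote. Section 3 deals with the growth of $G$ and Section 4 with the algorithms. The proofs are gathered in Section 5.

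## 2 Preliminaries: geometry of the dual problem

We view $\Omega=\{0,\dots,N-1\}^2$ as a subgraph of $\mathbb Z^2$, with an arbitrary orientation of its edges. For $e=(v,w)$ we set $(\nabla x)_e=x_w-x_v$, and $\operatorname{div}=-\nabla^*$. There are at most $2N^2$ edges and $\|\nabla\|^2\leqslant8$. We write $\Lambda_r(z)=\{v\in\Omega:\|v-z\|_\infty\leqslant r\}$ and call $p$ *feasible* if $\|p\|_\infty\leqslant\lambda$.

Let $x^*$ be the solution of (1), $P^*$ the set of solutions of (2) and $G^*=\min G$. A pair $(x,p)$ solves (1) and (2) if and only if $p$ is feasible and

$$x=y+\operatorname{div}p,\qquad p_e(\nabla x)_e=\lambda|(\nabla x)_e|\quad\text{for all } e. \tag{3}$$

Hence $\|x^*-y\|_\infty\leqslant4\lambda$. For $p$ feasible, $p^*\in P^*$ and $q=p-p^*$, expanding the square and using (3) gives

$$G(p)-G^*=\frac12\|\operatorname{div}q\|^2+\sum_e|(\nabla x^*)_e|\,|q_e|,\qquad \operatorname{div}q=y+\operatorname{div}p-x^*. \tag{4}$$

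**Definition 1** (Growth profile). *For $\varepsilon\geqslant0$, let*

$$\mu(\varepsilon)=\inf\left\{\frac{2(G(p)-G^*)}{d(p,P^*)^2}\ :\ d(p,P^*)^2>\varepsilon N^2\right\}.$$

Thus $\mu(0)$ is the best constant in the global growth condition $\mathcal G^2_\mu$ of [5].

**Definition 2** (Piecewise regular images $\mathcal C_{K,\gamma}$). *Let $K>0$ and $\gamma\in(0,1]$. An image $\bar x$ belongs to $\mathcal C_{K,\gamma}$ if $\|\bar x\|_\infty\leqslant K$ and there is a set $J\subset\Omega$ such that:*

- *$|J\cap\Lambda_r(z)|\leqslant Kr^{2-\gamma}$ for all $z\in\Omega$ and $r\geqslant1$;*
- *$|\bar x_v-\bar x_w|\leqslant KN^{-\gamma}$ for all neighbors $v,w\notin J$.*

This class contains the samples of any function on $[0,1]^2$ that is Hölder continuous on regions separated by finitely many Lipschitz graphs. From now on

$$y=\bar x+\sigma g,\qquad \bar x\in\mathcal C_{K,\gamma},\quad\sigma>0,$$

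where $g$ has independent standard Gaussian entries. The positive constants $c,C,\varepsilon_0,N_0$ depend only on $(\lambda,\sigma,K,\gamma)$, and $c,C$ may change from line to line.

### 2.1 Almost flat regions

For $\eta>0$, let $V_\eta(v)$ be the number of pixels in the connected component of $v$ in $\{w:|x^*_w-x^*_v|\leqslant\eta\}$. Set

$$\mathcal N_k=\#\{v\in\Omega:V_\eta(v)>k\}.$$

The next inequality is deterministic. It is a growth condition with an additive defect, in the spirit of weak Poincaré inequalities [16].

**Lemma 1.** *For every $y$, every $\eta\in(0,\lambda]$, every $k\geqslant1$ and every feasible $p$,*

$$d(p,P^*)^2\leqslant\frac{12\lambda}{\eta}\,k^2\,(G(p)-G^*)+8\lambda^2\mathcal N_k .$$

### 2.2 Level sets and the random field Ising model

For $U\subset\Omega$, let $\mathcal R_U(f)$ be the solution of (1) on the subgraph induced by $U$, with datum $f$. Let $\operatorname{Per}_U(A)$ be the number of edges between $A$ and $U\setminus A$. We use the following classical facts [7, 8]. The map $\mathcal R_U$ preserves the order and the sum of the entries, and it commutes with the addition of constants. In particular it is 1-Lipschitz for $\|\cdot\|_\infty$. For each $t\in\mathbb R$, the set $\{\mathcal R_U(f)>t\}$ maximizes $\sum_{v\in A}(f_v-t)-\lambda\operatorname{Per}_U(A)$ over $A\subset U$.

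Let $b_U(v)$ be the number of neighbors of $v$ in $\Omega\setminus U$, and define

$$u_U^\pm=\mathcal R_U(y\pm\lambda b_U),\qquad D_U(t)=\{v\in U:u_U^-(v)\leqslant t<u_U^+(v)\}.$$

These objects depend only on $y|_U$, and $u^\pm_\Omega=x^*$. If $U\subset U'$, restricting the optimality conditions to $U$ shows that $u_{U'}^\pm|_U=\mathcal R_U(y+f^\pm)$ with $|f^\pm|\leqslant\lambda b_U$. Therefore

$$u_U^-\leqslant u_{U'}^-\leqslant x^*\leqslant u_{U'}^+\leqslant u_U^+\ \text{ on }U,\qquad D_{U'}(t)\cap U\subset D_U(t). \tag{5}$$

The mean of $g$ over $U$ is independent of the deviations from this mean. So if $\Psi$ is a real function of $y|_U$ that commutes with the addition of constants, such as $u^\pm_U(v)$, then

$$\mathbb P(|\Psi-t|\leqslant\eta)\leqslant\eta\sqrt{|U|}/\sigma\qquad\text{for all } t\in\mathbb R,\ \eta>0. \tag{6}$$

Suppose that $U$ avoids the border of $\Omega$. In the spin variables $2\cdot\mathbf 1_A-1$, the sets $\{u_U^\pm>t\}$ are the almost surely unique ground states of the Ising model on $U$ with coupling $\lambda$, field $y-t$ and boundary condition $\pm$. We quote two zero temperature results in this notation.

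**Theorem A** ([1, Theorem 1.1], see also [9]). *Suppose that $U=\Lambda_k(v)$ avoids the border of $\Omega$ and that $\bar x$ is constant on $U$. Then $\mathbb P(v\in D_U(t))\leqslant Ce^{-ck}$ for all $t$, with $c,C$ depending only on $\lambda/\sigma$.*

The statement in [1] concerns balls for the graph distance, and (5) extends it to squares.

**Theorem B** ([11], [10, Theorem 1.1]). *On $\mathbb Z^3$, with $\bar x=0$ and $\sigma/\lambda$ below an absolute constant, $\mathbb P(u_U^+(v)>0)\geqslant\frac78$ for every cube $U$ centered at $v$.*

## 3 The growth condition

Since $G$ is a convex quadratic on a polytope, Hoffman's lemma gives $\mu(0)>0$, but no useful value. Ye et al. [18] note that this bound is uninformative, and they describe the local rate of the projected gradient method through the inactive edges. The analysis of Nishihara, Jegelka and Jordan [14] holds for every $y$ and gives the linear rate $1-cN^{-4}$ for alternating projections.

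Without noise, a polynomial dependence on $N$ cannot be avoided. If $y$ is constant, take for $p$ a small multiple of the gradient of the first nonconstant eigenvector of $\nabla^*\nabla$. This gives $\mu(0)\leqslant\pi^2/N^2$. Any fixed amount of noise changes the order of magnitude.

**Theorem 1.** *For $N\geqslant N_0$ there is an event $\mathcal O$ of probability at least $1-CN^{-2}$ on which*

$$\forall\varepsilon\in[0,\varepsilon_0],\qquad \frac{c}{\ell(\varepsilon)^2}\leqslant\mu(\varepsilon)\leqslant\frac{C}{\ell(\varepsilon)^2}.$$

The lower bound follows from Lemma 1 and the next estimate.

**Proposition 1.** *There is $\eta\in(0,\lambda]$, depending only on $(\lambda,\sigma,K,\gamma)$, such that for $N\geqslant N_0$, with probability at least $1-CN^{-2}$,*

$$\forall k\geqslant1,\qquad\mathcal N_k\leqslant CN^2e^{-ck}.$$

**Remark 1.** Let $\rho=d(p,P^*)^2/N^2\in(0,\varepsilon_0]$. Theorem 1 gives

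$$\frac{G(p)-G^*}{N^2}\geqslant\frac{c\,\rho}{\log^2(1/\rho)}.$$

In per-pixel units, $G$ thus satisfies a growth condition of every order $r>2$ uniformly in $N$. It misses uniform quadratic growth by exactly a squared logarithm.

**Remark 2.** The constants inherit those of Theorem A and are not explicit. Our results give the orders in $N$ and $\varepsilon$ for fixed $\lambda$ and $\sigma$. The regularity of $\bar x$ is used only in Proposition 1. The upper bound on $\mu$ and the planar complexity lower bounds below hold for every bounded image.

## 4 Optimization scheme

Let $\Pi$ be the projection onto the feasible set. Starting from $p_{-1}=p_0=0$, we study

$$\begin{cases}w_n=p_n+\beta_n(p_n-p_{n-1}),\\[2pt] p_{n+1}=\Pi\left(w_n+\frac18\nabla(y+\operatorname{div}w_n)\right),\end{cases}\qquad\beta_n\in[0,1]. \tag{7}$$

The *Heavy Ball scheme with friction* $a\in(0,1]$ is the case $\beta_n=1-a$. It is the scheme of [4], and it is the scheme of [5] without the last correction of the velocity. The case $a=1$ is Forward-Backward. By FISTA we mean the choice $\beta_n=n/(n+3)$. We set

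$$x_n=y+\operatorname{div}p_n,\qquad\Delta_n=\frac{G(p_n)-G^*}{N^2},\qquad T(\varepsilon)=\inf\{n:\Delta_k\leqslant\varepsilon\text{ for all }k\geqslant n\}.$$

By (4), $\|x_n-x^*\|^2/N^2\leqslant2\Delta_n$.

The earlier bounds independent of $N$ that we know of are polynomial in $1/\varepsilon$ [6, 12]. For a domain decomposition method, Park [15] obtains a linear decay down to a fixed threshold. Table 1 compares the bounds for (7).

| Method | Reference | Bound on $T(\varepsilon)$ | Remarks |
|---|---|---|---|
| Forward-Backward | [6] | $O(\varepsilon^{-1})$ | any $y$ |
| FISTA | [6] | $O(\varepsilon^{-1/2})$ | any $y$ |
| Heavy Ball | [4] | $O(\mu(0)^{-1/2}\log\frac1\varepsilon)$ | $\mu(0)$ must be known |
| Forward-Backward | Theorem 2 | $\Theta(\ell^2\log\frac1\varepsilon)$ | noisy image |
| FISTA | Theorem 2 | at least $c\,\ell^2\log\frac1\varepsilon$ | noisy image |
| Heavy Ball, $a=1/\ell$ | Theorem 2 | $\Theta(\ell\log\frac1\varepsilon)$ | noisy image |

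Table 1: Number of iterations for an error $\varepsilon$ per pixel

### 4.1 The choice of the friction

**Theorem 2.** *On the event $\mathcal O$, the following assertions hold for all $\varepsilon\in(0,\varepsilon_0]$.*

1. *For every $a\in(0,1]$, the Heavy Ball scheme with friction $a$ satisfies*
$$c\left(\min\left(\tfrac1a,\ell^2\right)+a\ell^2\right)\log\tfrac1\varepsilon\ \leqslant\ T(\varepsilon)\ \leqslant\ C\left(\tfrac1a+a\ell^2\right)\log\tfrac1\varepsilon .$$
2. *FISTA satisfies $T(\varepsilon)\geqslant c\,\ell^2\log\frac1\varepsilon$.*

The best friction therefore decreases like $1/\log\frac1\varepsilon$ until it reaches the order $1/\log N$. This establishes, for problem (2), the dependence on the precision observed in [5]. The rule $a=1/\ell$ uses no information on $\bar x$, $\sigma$ or $\lambda$, and its total cost is $O(N^2\ell\log\frac1\varepsilon)$ operations.

### 4.2 Optimality of the decays

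On large images, variable momenta and restarts can improve only the constant in the exponent.

**Theorem 3.** *On the event $\mathcal O$, the following assertions hold.*

1. *For every $n\geqslant1$, the Heavy Ball scheme with friction $a=n^{-1/2}$ satisfies $\Delta_n\leqslant Ce^{-c\sqrt n}$.*
2. *For $1\leqslant n\leqslant c\log^2N$, every choice of $\beta_0,\beta_1,\ldots$ in $[0,1]$, even one depending on $y$, gives $\Delta_n\geqslant e^{-C\sqrt n}$.*

### 4.3 The three-dimensional case

The first assertion of Theorem 3 does not extend to volumes.

**Proposition 2.** *Let $\Omega=\{0,\dots,N-1\}^3$, $\bar x=0$, and let $\sigma/\lambda$ be as in Theorem B. Run (7) with step $\frac1{12}$ and any deterministic momenta. If $(2n+1)^{3/2}\leqslant\frac{\sigma(N-2)}{384\lambda}$, then with probability at least $\frac18$,*

$$\frac{G(p_n)-G^*}{(N-2)^3}\geqslant\frac{2^{-10}\sigma^2}{(2n+1)^3}.$$

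## 5 Proofs

### 5.1 Proof of Lemma 1

Let $p^*$ be the projection of $p$ onto $P^*$ and $q=p-p^*$. Orient the edges so that $q\geqslant0$.

**Step 1.** The support of $q$ contains no directed cycle. Otherwise we could add to $p^*$ a small positive flow along that cycle. The result would lie coordinatewise between $p^*$ and $p$ and have the same divergence as $p^*$. It would be a solution closer to $p$.

Let $Z\subset\Omega$, let $q^Z$ be the restriction of $q$ to the edges inside $Z$, and let $\partial Z$ be the set of edges with exactly one end in $Z$. Order the pixels of $Z$ so that $q^Z$ only flows forward. Each edge in its support leaves some initial segment of this order. The total flow leaving a segment is at most $\frac12\|\operatorname{div}q^Z\|_1$, since $\operatorname{div}q^Z$ has sum zero. Hence

$$\|q^Z\|_\infty\leqslant\frac12\Big(\sum_{v\in Z}|(\operatorname{div}q)_v|+\sum_{e\in\partial Z}q_e\Big).$$

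The right side has at most $5|Z|$ terms, and $Z$ contains at most $2|Z|$ edges. By the Cauchy–Schwarz inequality,

$$\|q^Z\|^2\leqslant\frac52|Z|^2\Big(\sum_{v\in Z}(\operatorname{div}q)_v^2+\sum_{e\in\partial Z}q_e^2\Big). \tag{8}$$

**Step 2.** For $\theta\in[0,\eta)$, call *cells* the connected components of the sets $\{\theta+j\eta\leqslant x^*<\theta+(j+1)\eta\}$, $j\in\mathbb Z$. Call an edge *cut* if it joins two different cells.

A pixel in a cell of size larger than $k$ has $V_\eta>k$. The edges inside such cells thus contribute at most $2\mathcal N_k(2\lambda)^2$ to $\|q\|^2$. Applying (8) to the other cells gives

$$\|q\|^2\leqslant\frac52k^2\|\operatorname{div}q\|^2+6k^2\sum_{e\text{ cut}}q_e^2+8\lambda^2\mathcal N_k .$$

For uniformly distributed $\theta$, the edge $e$ is cut with probability at most $|(\nabla x^*)_e|/\eta$. We average over $\theta$, use $q_e^2\leqslant2\lambda q_e$, and conclude with (4). □

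### 5.2 Proof of Proposition 1

After increasing $K$, we may assume that $J$ contains the border of $\Omega$. Theorem A will handle the pixels far from $J$. For the others we use the surface tension argument of Aizenman and Wehr [3] and Aizenman and Peled [2], applied to a thin set.

**Step 1.** Fix $t\in\mathbb R$, $z\in\Omega$ and a power $r\geqslant8$ of $8$. We omit $t$ from the notation. Let

$$B=\Lambda_r(z),\quad U=\Lambda_{2r}(z),\quad W=U\setminus B,\quad\Gamma_j=\Lambda_j(z)\setminus\Lambda_{j-1}(z).$$

We claim that for every deterministic $S\subset B$ and every integer $j\in(r,2r)$,

$$\mathbb E|D_U\cap S|\leqslant\frac{4\lambda}{\sigma}\sqrt{|S|}\ \mathbb E|D_W\cap\Gamma_j|. \tag{9}$$

Define

$$\mathcal M^\pm(y)=\max_{A\subset U}\Big(\sum_{v\in A}(y_v-t\pm\lambda b_U(v))-\lambda\operatorname{Per}_U(A)\Big),\qquad\Phi=\mathcal M^+-\mathcal M^-.$$

The function $\Phi$ is Lipschitz, and $\partial\Phi/\partial y_v=\mathbf 1_{v\in D_U}$ almost everywhere.

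Let $y$ and $y'$ agree on $W$. Let $A=\{u_U^+>t\}$ for the datum $y$, and $A'=\{u_U^->t\}$ for the datum $y'$. By (5), these sets can differ in $W$ only on $D_W$. With $I=\Lambda_j(z)$, use $(A\cap I)\cup(A'\setminus I)$ as a competitor for $\mathcal M^-(y)$, and $(A'\cap I)\cup(A\setminus I)$ as a competitor for $\mathcal M^+(y')$.

This exchange preserves the sum of the linear terms, because $b_U=0$ on $I$ and $y=y'$ on $U\setminus I$. The sum of the perimeters changes only on edges that leave $I$ from a pixel of $D_W\cap\Gamma_j$. There are at most two such edges per pixel, and each changes the sum by at most $2$. Thus

$$\mathcal M^+(y)+\mathcal M^-(y')\leqslant\mathcal M^-(y)+\mathcal M^+(y')+4\lambda|D_W\cap\Gamma_j|.$$

By symmetry, $|\Phi(y)-\Phi(y')|\leqslant4\lambda|D_W\cap\Gamma_j|$. Now take $y'=0$ on $B$. Gaussian integration by parts gives

$$\mathbb E|D_U\cap S|=\frac1\sigma\,\mathbb E\Big[(\Phi(y)-\Phi(y'))\sum_{v\in S}g_v\Big].$$

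Since $D_W$ is independent of $g|_S$ and $\mathbb E|\sum_Sg_v|\leqslant\sqrt{|S|}$, inequality (9) follows.

**Step 2.** Let

$$M_N(r)=\sup_{\bar x,\,z,\,t}\ \mathbb E\,|D_{\Lambda_{2r}(z)}(t)\cap\Lambda_r(z)|,\qquad M(r)=\limsup_{N\to\infty}M_N(r)\leqslant(2r+1)^2,$$

where $\bar x$ ranges over $\mathcal C_{K,\gamma}$. We show that $M(8^i)\to0$.

Let $k=\lfloor r^{\gamma/4}\rfloor$, and let $S$ be the set of $v\in B$ such that $\Lambda_k(v)$ meets $J$. Then $|S|\leqslant K(2r)^{2-\gamma}(2k+1)^2\leqslant Cr^{2-\gamma/2}$.

The union of the $r/2$ sets $\Gamma_j$ with $\frac{5r}4<j\leqslant\frac{7r}4$ is covered by a bounded number of boxes $\Lambda_{r/8}(w)$ centered in that union. For each of them $\Lambda_{r/4}(w)\subset W$. Averaging (9) over these $j$ and using (5), we get

$$\mathbb E|D_U\cap S|\leqslant Cr^{-\gamma/4}M_N(r/8).$$

Let now $v\in B\setminus S$. The box $\Lambda_k(v)\subset U$ avoids the border, and $|\bar x-\bar x_v|\leqslant\omega:=2kKN^{-\gamma}$ on it. Replacing $\bar x$ by the constant $\bar x_v$ moves $u^\pm_{\Lambda_k(v)}$ by at most $\omega$. By (5), Theorem A and (6),

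$$\mathbb P(v\in D_U)\leqslant Ce^{-ck}+2\omega(2k+1)/\sigma .$$

Summing over $v$ and letting $N\to\infty$ yields

$$M(r)\leqslant Cr^{-\gamma/4}M(r/8)+Cr^2e^{-cr^{\gamma/4}}.$$

So $M(8^i)\leqslant\frac12M(8^{i-1})+o(1)$ for large $i$, and $M(8^i)\to0$.

**Step 3.** Partition $\Omega$ into the blocks $(z+[0,r)^2)\cap\Omega$, for $z\in\Omega\cap r\mathbb Z^2$. Call the block of $z$ *$t$-open* if it contains a pixel $v$ such that

$$u^-_{\Lambda_{2r}(z)}(v)\leqslant t+2\eta\quad\text{and}\quad u^+_{\Lambda_{2r}(z)}(v)\geqslant t-2\eta .$$

Such a pixel either belongs to $D_{\Lambda_{2r}(z)}(t)$ or has one of these two values within $2\eta$ of $t$. By (6), a block is $t$-open with probability at most $M_N(r)+4\eta r^2(4r+1)/\sigma$. We fix $r$, then $\eta\leqslant\lambda$ and $N_0$, so that this is at most $64^{-25}$ for $N\geqslant N_0$.

Blocks whose corners $z$ are congruent modulo $5r$ are independent, so any $j$ blocks include at least $j/25$ independent ones. At most $16^j$ connected sets of $j$ blocks contain a given block. The probability that one of these sets is entirely $t$-open is therefore at most $4^{-j}$.

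For an integer $k\geqslant1$, let $j=\lceil k/r^2\rceil$. Let $\mathcal A_k(v)$ be the event that, for some $t\in\eta\mathbb Z$ with $|t-y_v|\leqslant5\lambda$, the block of $v$ lies in a connected set of $j$ blocks that are $t$-open. If $V_\eta(v)>k$, then $\mathcal A_k(v)$ occurs: choose $t$ within $\eta$ of $x_v^*$ and apply (5). By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal A_k(v))\leqslant2^{-j}\sum_{t\in\eta\mathbb Z}\mathbb P(|t-y_v|\leqslant5\lambda)^{1/2}\leqslant C2^{-j}.$$

Thus $\mathcal N_k\leqslant X_k:=\sum_v\mathbf 1_{\mathcal A_k(v)}$ and $\mathbb EX_k\leqslant CN^22^{-j}$. The event $\mathcal A_k(v)$ depends only on the noise within distance $Ck$ of $v$, so $\operatorname{Var}X_k\leqslant Ck^2N^22^{-j}$. Chebyshev's inequality gives

$$\mathbb P\left(X_k>\mathbb EX_k+N^22^{-j/4}\right)\leqslant Ck^22^{-j/2}N^{-2}.$$

Summing over $k$ completes the proof. □

### 5.3 A Lyapunov estimate under growth with a defect

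The next lemma adapts the Lyapunov analysis of [4, 5] to the inequality of Lemma 1.

**Lemma 2.** *Let $B,\Theta\geqslant0$ satisfy $d(p,P^*)^2\leqslant B(G(p)-G^*)+\Theta$ for all feasible $p$. Then the Heavy Ball scheme with friction $a\in(0,1]$ satisfies*

$$\forall n\geqslant1,\qquad G(p_n)-G^*\leqslant20\lambda^2N^2\left(1-\frac a{5+8a^2B}\right)^{n-1}+2\Theta .$$

*Proof.* Set $\beta=1-a$ and

$$f_n=\tfrac14(G(p_n)-G^*),\quad\delta_n=\|p_n-p_{n-1}\|^2,\quad h_n=d(p_n,P^*)^2,\quad H_n=h_n-\beta h_{n-1}.$$

The proximal gradient inequality [5, Lemma 8], with Lipschitz constant $8$, states that for all feasible $p$,

$$\tfrac14(G(p_{n+1})-G(p))\leqslant\|w_n-p\|^2-\|p_{n+1}-p\|^2 .$$

We apply it first with $p=p_n$, then with $p$ the projection of $p_n$ onto $P^*$. In the second case we use

$$\|w_n-p\|^2=(1+\beta)\|p_n-p\|^2-\beta\|p_{n-1}-p\|^2+\beta(1+\beta)\delta_n .$$

This gives

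$$f_{n+1}+\delta_{n+1}\leqslant f_n+(1-a)\delta_n,\qquad f_{n+1}+H_{n+1}\leqslant H_n+2\delta_n .$$

The energy $\mathcal E_n=f_n+\delta_n+\frac a4(f_n+H_n)$ therefore satisfies

$$\mathcal E_{n+1}\leqslant\mathcal E_n-\tfrac a4(f_n+\delta_n).$$

Since $|\sqrt{h_n}-\sqrt{h_{n-1}}|\leqslant\sqrt{\delta_n}$, we have $\beta h_{n-1}\leqslant h_n+\delta_n/a$ and $h_n-h_{n-1}\leqslant2\sqrt{h_n\delta_n}$. Hence $-\delta_n/a\leqslant H_n\leqslant2ah_n+\delta_n/a$, and

$$f_n\leqslant\mathcal E_n\leqslant\tfrac54(f_n+\delta_n)+\tfrac{a^2}2h_n\leqslant\left(\tfrac54+2a^2B\right)(f_n+\delta_n)+\tfrac\Theta2 .$$

It follows that

$$\mathcal E_{n+1}-\tfrac\Theta2\leqslant\left(1-\frac a{5+8a^2B}\right)\left(\mathcal E_n-\tfrac\Theta2\right).$$

Finally $f_1+h_1\leqslant h_0\leqslant2\lambda^2N^2$ and $\delta_1\leqslant2\lambda^2N^2$, so $\mathcal E_1\leqslant5\lambda^2N^2$. □

### 5.4 Slow rings

Given momenta $\beta_n\in[0,1]$, define polynomials by $Q_{-1}=Q_0=1$ and

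$$Q_{n+1}(\kappa)=(1-\kappa)\big(Q_n(\kappa)+\beta_n(Q_n(\kappa)-Q_{n-1}(\kappa))\big).$$

Then $\deg Q_n\leqslant n$ and $Q_n(0)=1$. For $\kappa\in[0,1]$, let

$$\mathcal W_n=\kappa Q_n^2+(1-\kappa)(Q_n-Q_{n-1})^2 .$$

Expanding the squares gives

$$\mathcal W_{n+1}=(1-\kappa)\left(\kappa Q_n^2+(1-\kappa)\beta_n^2(Q_n-Q_{n-1})^2\right).$$

Since $\mathcal W_1=\kappa(1-\kappa)$, we obtain

$$|Q_n(\kappa)|\leqslant(1-\kappa)^{n/2},\qquad\mathcal W_n\geqslant\kappa(1-\kappa)^n\prod_{i=1}^{n-1}\beta_i^2 . \tag{10}$$

Let $\kappa_m=\frac12\sin^2(\pi/m)$, so that $2m^{-2}\leqslant\kappa_m\leqslant5m^{-2}$.

**Lemma 3.** *There is a constant $C_1$ such that, with probability at least $1-Ne^{-N/4}$, the following holds for all even $m$ with $8\leqslant m\leqslant(\log N)/C_1$.*

1. *$\mu(\varepsilon)\leqslant8\kappa_m$ for all $\varepsilon\in[0,e^{-C_1m})$.*
2. *$\Delta_n\geqslant e^{-C_1m}Q_n(\kappa_m)^2$ for all $n$ and all momenta in $[0,1]$.*

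*Proof.* **Step 1: the configurations.** Let $R$ be the boundary of a $3\times(\frac m2-1)$ rectangle of pixels, placed at the center of a $5\times(\frac m2+1)$ rectangle $R^+\subset\Omega$. The set $R$ induces a cycle of length $m$. Each of its pixels has exactly two edges to $R^+\setminus R$, which we call *exits* and orient away from $R$.

Let $\nabla_R$ be the gradient on the cycle and $A=\frac18\nabla_R^*\nabla_R$. The spectrum of $A$ lies in $[0,\frac12]$, and $\|A\|_{\infty\to\infty}=\frac12$. Let $\varphi$ be a unit eigenvector of $A$ for the eigenvalue $\kappa_m$.

Let $\mathcal Z$ be the cube of vectors $z\in\mathbb R^R$ with $z_v\in[\frac\lambda2,\lambda]$ where $\varphi_v\geqslant0$, and $z_v\in[-\lambda,-\frac\lambda2]$ elsewhere. On $\mathcal Z$ we have $\langle z,\varphi\rangle\geqslant\lambda/2$. Call $R^+$ a *trap* if

$$y\in[58\lambda,59\lambda]\ \text{ on }R^+\setminus R,\qquad y|_R=A^2z+\operatorname{mean}(z)\mathbf 1\ \text{ for some }z\in\mathcal Z .$$

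In a trap, $|y|\leqslant2\lambda$ on $R$.

The nonzero eigenvalues of $\nabla_R^*\nabla_R$ have product $m^2$. So the linear map $z\mapsto y|_R$ has determinant at least $64^{-m}$. The density of each $y_v$ is bounded below on $[-59\lambda,59\lambda]$, and $|R^+|\leqslant4m$. Hence $R^+$ is a trap with probability at least $e^{-Cm}$.

There are at least $N^2/(20m)$ disjoint positions for $R^+$, and they are independent. For a suitable $C_2\geqslant1$, the expected number of traps among them is at least $2N^2e^{-C_2m}$. This is at least $2N$ when $m\leqslant(\log N)/C_2$. By Chernoff's bound, with probability at least $1-Ne^{-N/4}$ there are at least $N^2e^{-C_2m}$ disjoint traps for each such $m$. The rest of the proof is deterministic.

**Step 2: the solutions in a trap.** Since $\|x^*-y\|_\infty\leqslant4\lambda$, we have $\nabla x^*>0$ on the exits. Every $p^*\in P^*$ thus equals $\lambda$ there.

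The restriction of $p^*$ to the cycle minimizes $\|y|_R+2\lambda-\nabla_R^*p\|$ over the feasible $p$, and the mean of this vector does not depend on $p$. The flow $\pi=\frac18\nabla_RAz$ satisfies $\|\pi\|_\infty\leqslant\lambda/8$ and makes the vector constant. Therefore $x^*$ is constant on $R$, and the restrictions of the solutions to the cycle are the feasible elements of $\pi+\ker\nabla_R^*$.

Choose a solution equal to $\pi$ in each trap. In each trap, add to it a multiple $q$ of $\nabla_R\varphi$ with $\|q\|=\lambda/2$. The resulting $p$ is feasible. Since $q\perp\ker\nabla_R^*$, each trap contributes $\lambda^2/4$ to $d(p,P^*)^2$. By (4), $2(G(p)-G^*)=8\kappa_m\,d(p,P^*)^2$. This proves the first assertion for $C_1$ large enough.

**Step 3: the iterates in a trap.** We always have $\|w_n\|_\infty\leqslant3\lambda$, hence $\|\nabla\operatorname{div}w_n\|_\infty\leqslant24\lambda$. On an exit, the argument of $\Pi$ in (7) is at least $-3\lambda+\frac18(56\lambda-24\lambda)=\lambda$. So $p_n=\lambda$ on all exits for $n\geqslant1$, while $p_0=p_{-1}=0$. At each iteration the exits thus add a constant to $\operatorname{div}w_n$ on $R$, and they do not affect the update on the cycle.

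As long as the projection is inactive on the cycle, induction gives there

$$p_n=\tfrac18\nabla_R\,(\mathrm{Id}-Q_n(A))Az,\qquad x_n=Q_n(A)A^2z+\text{constant}. \tag{11}$$

By (10), the spectral norm of $Q_n(A)A$ is at most $\max_{\kappa\in[0,1]}\kappa(1-\kappa)^{n/2}\leqslant\frac2{n+2}$. Each row of this matrix has at most $2n+3$ nonzero entries. Hence

$$\|Q_n(A)A\|_{\infty\to\infty}\leqslant\frac{2\sqrt{2n+3}}{n+2}\leqslant2 .$$

The flow in (11) is then bounded by $\frac14(\frac12+2)\lambda<\lambda$. So the projection is never active on the cycle, and (11) holds for all $n$. Consequently

$$|\langle(x_n-x^*)|_R,\varphi\rangle|\geqslant\tfrac\lambda2\,\kappa_m^2\,|Q_n(\kappa_m)|.$$

Summing the squares over the traps and using (4), we find $\Delta_n\geqslant\frac{\lambda^2}8\kappa_m^4e^{-C_2m}Q_n(\kappa_m)^2$. This proves the second assertion for $C_1$ large enough. □

### 5.5 Proofs of Theorems 1 and 2

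Let $\mathcal O$ be the intersection of the events of Proposition 1 and Lemma 3. Taking $N_0$ large and $\varepsilon_0$ small makes $\ell$ as large as needed.

**Step 1: lower bound on $\mu$ and upper bound on $T$.** Take $k=\lceil C\ell\rceil$ with $C$ large. Then $32\lambda^2\mathcal N_k\leqslant\varepsilon N^2$. If $\ell=\log\frac1\varepsilon$, this follows directly from Proposition 1. If $\ell=\log N$, that proposition gives $\mathcal N_k<1$, so $\mathcal N_k=0$. By Lemma 1, for all feasible $p$,

$$d(p,P^*)^2\leqslant C\ell^2(G(p)-G^*)+\tfrac14\varepsilon N^2 .$$

This proves $\mu(\varepsilon)\geqslant c\ell^{-2}$. With Lemma 2 it also gives

$$\Delta_n\leqslant20\lambda^2\exp\left(-\frac{a(n-1)}{5+Ca^2\ell^2}\right)+\frac\varepsilon2,$$

and the upper bound of Theorem 2 follows.

**Step 2: upper bound on $\mu$.** Let $m$ be the largest even integer not exceeding $\ell/(4C_1)$, and let $\kappa=\kappa_m$. We may assume $m\geqslant16$. Then $c\ell^{-2}\leqslant\kappa\leqslant C\ell^{-2}$ and $\kappa\leqslant\frac1{16}$. Moreover $e^{-C_1m}\geqslant\varepsilon^{1/4}$ and $e^{-C_1m}>\varepsilon$. Lemma 3 gives $\mu(\varepsilon)\leqslant8\kappa$, which completes the proof of Theorem 1.

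**Step 3: lower bounds on $T$.** Let $T=T(\varepsilon)$, which we may assume finite. By Lemma 3, both $Q_T(\kappa)^2$ and $Q_{T+1}(\kappa)^2$ are at most $\varepsilon^{3/4}$. In particular $T\geqslant1$ and $\mathcal W_{T+1}\leqslant4\varepsilon^{3/4}$. Since $1/\kappa\leqslant C\log^2\frac1\varepsilon$, inequality (10) implies, for $\varepsilon_0$ small enough,

$$(1-\kappa)^{T+1}\prod_{i=1}^{T}\beta_i^2\leqslant\varepsilon^{1/2}. \tag{12}$$

*First case: $a<2\sqrt\kappa$.* Here $a\leqslant\frac12$, and (12) gives $T\geqslant\frac c{a+\kappa}\log\frac1\varepsilon$. We also have $a/\kappa\leqslant\min(4/a,1/\kappa)$. So both $\min(1/a,\ell^2)$ and $a\ell^2$ are at most $C/(a+\kappa)$, which gives the claim.

*Second case: $a\geqslant2\sqrt\kappa$.* Let $b=2\kappa/a\leqslant a/2$. We show by induction that $Q_n\geqslant(1-b)Q_{n-1}>0$ at $\kappa$. This holds for $n=0$. If it holds for $n$, then, using $\frac{1-a}{1-b}\leqslant1-\frac a2$,

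$$\frac{Q_{n+1}}{Q_n}\geqslant(1-\kappa)\left(1-\frac{(1-a)b}{1-b}\right)\geqslant1-\kappa-b\left(1-\frac a2\right)=1-b .$$

Thus $(1-b)^{2T}\leqslant\varepsilon^{3/4}$, and $T\geqslant c\frac a\kappa\log\frac1\varepsilon$. Since $\frac1a\leqslant\frac a{4\kappa}$, the claim follows.

*FISTA.* Here $\prod_{i=1}^T\beta_i=\frac6{(T+1)(T+2)(T+3)}\geqslant(T+1)^{-3}$. By (12), either $T+1\geqslant\varepsilon^{-1/24}$ or $(1-\kappa)^{T+1}\leqslant\varepsilon^{1/4}$. Each alternative implies $T\geqslant c\ell^2\log\frac1\varepsilon$. □

### 5.6 Proof of Theorem 3

For the first assertion, take $k=\lceil\sqrt n\rceil$ in Lemma 1 and Proposition 1. Then Lemma 2 applies with $B\leqslant Cn$ and $\Theta\leqslant CN^2e^{-c\sqrt n}$, and the choice $a=n^{-1/2}$ gives the result.

For the second assertion, we show that $Q_n$ cannot be small at all the points $\kappa_m$. The function

$$S(\theta)=Q_n\left(\tfrac12\sin^2\tfrac\theta2\right)$$

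is a trigonometric polynomial of degree at most $n$. It satisfies $S(0)=1$, and $|S|\leqslant1$ by (10). Bernstein's inequality gives $\|S^{(M)}\|_\infty\leqslant n^M$ for every $M$.

Take $M=\lceil5\sqrt n\rceil$ and $\theta_i=\frac\pi{M+i}$ for $0\leqslant i<M$, so that $S(\theta_i)=Q_n(\kappa_{2(M+i)})$. Lagrange interpolation at these nodes, evaluated at $0$, gives

$$\Big|1-\sum_{i}L_iS(\theta_i)\Big|\leqslant\frac{n^M}{M!}\left(\frac\pi M\right)^M\leqslant\left(\frac{e\pi n}{M^2}\right)^M\leqslant\frac12,\qquad L_i=\prod_{j\neq i}\frac{M+i}{i-j}.$$

Moreover

$$\sum_i|L_i|\leqslant\sum_i\frac{(2M)^{M-1}}{i!\,(M-1-i)!}=\frac{(4M)^{M-1}}{(M-1)!}\leqslant(4e)^M .$$

Hence $|Q_n(\kappa_m)|\geqslant\frac12(4e)^{-M}$ for some even $m\in[2M,4M]$. If $n\leqslant c\log^2N$, then $4M\leqslant(\log N)/C_1$, and Lemma 3 yields

$$\Delta_n\geqslant\tfrac14\,e^{-4C_1M}(4e)^{-2M}\geqslant e^{-C\sqrt n}.$$

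On $\mathcal O$ this holds for all momenta simultaneously, so they may depend on $y$. □

### 5.7 Proof of Proposition 2

Relations (4), (5) and (6) hold in any dimension. Let $U=\{1,\dots,N-2\}^3$ and extend the noise to $\mathbb Z^3$. For $v\in U$, compare $U$ with a larger cube centered at $v$. By (5), Theorem B and symmetry, $u_U^-(v)<0<u_U^+(v)$ with probability at least $\frac34$. In that case $|x_v^*|\leqslant u_U^+(v)-u_U^-(v)$.

Since $\mathcal R_U$ preserves sums,

$$\sum_{v\in U}\left(u_U^+(v)-u_U^-(v)\right)=2\lambda\sum_{v\in U}b_U(v)=12\lambda(N-2)^2 .$$

Let $h=\frac\sigma8(2n+1)^{-3/2}$. By hypothesis $h\geqslant\frac{48\lambda}{N-2}$, so $u_U^+-u_U^->h$ on at most a quarter of $U$. The expected fraction of $U$ on which $|x^*|\leqslant h$ is therefore at least $\frac12$.

By induction on (7), $x_n(v)$ depends only on $y|_{\Lambda_n(v)}$, and it commutes with the addition of constants. So (6) gives $\mathbb P(|x_n(v)|\leqslant2h)\leqslant\frac14$.

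The fraction of $U$ on which $|x_n-x^*|\geqslant h$ thus has expectation at least $\frac14$. Being at most $1$, it is at least $\frac18$ with probability at least $\frac18$. On this event, (4) gives $G(p_n)-G^*\geqslant\frac1{16}h^2(N-2)^3$, which is the stated bound. □
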